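# Optimal Small-Loss Regret with Local Policy Updates for Adversarial Linear Mixture MDPs with Unknown Transitions and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear mixture MDPs with unknown transitions, an adaptive adversary and bandit feedback. For $S$ states, $A$ actions, horizon $H$, dimension $d$ and $K$ episodes, Cheng, Zhao and Li (2026) obtained regret $\widetilde{\mathcal O}(H^{3/2}\sqrt{SAK}+dH^{3/2}S^{3/2}\sqrt K)$ by policy optimization. We prove the high-probability bound
$$\widetilde{\mathcal O}\Big(\sqrt{(SA+dH^2)L^\star}+SA+d^3H^4\Big),$$
where $L^\star\le HK$ is the total loss of the best policy and is unknown to the learner. The regret is therefore polylogarithmic in $K$ when $L^\star$ is bounded. A lower bound shows that the leading term is optimal up to logarithms when $d\le SA/H$. The algorithm computes its policies by repeated closed-form exponential-weights updates at each state. The main step turns transition error into a multiplicative error on the loss, plus a penalty that earlier exploration bonuses cancel.

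## 1 INTRODUCTION

A reinforcement learning agent has to learn how its environment moves while paying for the actions it tries. Linear mixture MDPs describe the unknown dynamics by $d$ parameters per step, so that experience at one state is informative about others [Ayoub et al., 2020, Zhou et al., 2021]. In the adversarial version with bandit feedback, the losses change arbitrarily between episodes and are seen only along the agent's trajectory.

Zhao et al. [2023] and Li et al. [2024] treated this problem by optimizing over occupancy measures. Cheng et al. [2026] showed that local policy updates suffice at the price of a factor $H$, and Li and Tsuchiya [2026a] removed that factor. In all four bounds the cost of learning the transitions is at least of order $dS^{3/2}\sqrt K$. It grows with the number of states although there are only $d$ unknowns per step, and it does not shrink when some policy has small loss. We ask: *can the regret be governed by the loss of the best policy, with optimal dependence on all the problem parameters?*

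We prove that the regret is $\widetilde{\mathcal O}(\sqrt{(SA+dH^2)L^\star})$ up to an additive term, and that this rate cannot be improved when $d\le SA/H$. The proof has three ingredients.

1. Each transition probability receives a confidence interval whose radius has no factor $\sqrt d$.
2. Errors are composed along a trajectory through a Rényi divergence. Apart from a small discarded mass, they change every visitation probability by a factor close to one.
3. The discarded mass is charged as a penalty. For the comparator, bonuses from the preceding epoch cancel this penalty.

## 2 RELATED WORK

**Adversarial MDPs.** With known transitions, O-REPS has regret $\widetilde{\mathcal O}(\sqrt{HSAK})$ [Zimin and Neu, 2013]. With unknown tabular transitions, Jin et al. [2020] obtained $\widetilde{\mathcal O}(HS\sqrt{AK})$. Li and Tsuchiya [2026b] and Zhang [2026] recently reached the optimal leading term $H\sqrt{SAK}$ against oblivious adversaries. Small-loss and related data-dependent bounds are known for tabular MDPs [Lee et al., 2020, Li et al., 2026], but they make no use of a mixture structure.

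**Function approximation.** Table 1 lists the results for our setting. Our coarse estimator is the vector least squares (VLS) estimator of Li et al. [2024], weighted in the manner of Zhou and Gu [2022] and analyzed by a recursion going back to Dani et al. [2008]. Our fine estimator combines stabilized one-step estimation [Luedtke and van der Laan, 2016, Hadad et al., 2021] with robust estimation of each direction separately [Camilleri et al., 2021]. Like Cheng et al. [2026], we use rectangular confidence sets.

**Other techniques used here.** Truncation to well-estimated transitions descends from R-max [Brafman and Tennenholtz, 2002] and also appears in Li and Tsuchiya [2026b]. Zhang [2026] evaluates policies under lower confidence endpoints. Rényi composition comes from differential privacy [Mironov, 2017], leverage bonuses from Bartlett et al. [2008], and high-probability implicit exploration from Neu [2015]. Entropy with coordinate-wise rates is used by Chen et al. [2021]. Soft Bellman backups are mirror steps for conditional entropy [Neu et al., 2017, Li and Tsuchiya, 2026a], and we iterate them using relative smoothness [Lu et al., 2018].

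Table 1: Leading regret terms with bandit feedback and unknown transitions, omitting logarithms. Always $L^\star\le HK$.

| Reference | Regret | Optimization style |
|---|---|---|
| Zhao et al. [2023] | $\sqrt{HSAK}+dS^2\sqrt K$ | global |
| Li et al. [2024] | $\sqrt{HSAK}+d\sqrt{HS^3K}$ | global |
| Cheng et al. [2026] | $\sqrt{H^3SAK}+d\sqrt{H^3S^3K}$ | one local sweep |
| Li and Tsuchiya [2026a] | $\sqrt{HSAK}+d\sqrt{HS^3K}$ | one local sweep |
| Li and Tsuchiya [2026b], Zhang [2026] (tabular) | $H\sqrt{SAK}$ | global |
| Lee et al. [2020] (tabular) | $S\sqrt{HAL^\star}$ | global |
| **Theorem 1** | $\sqrt{(SA+dH^2)L^\star}$ | repeated local sweeps |
| **Theorem 2**, $d\le SA/H$ | $\sqrt{(SA+dH^2)L^\star}$ | lower bound |

## 3 PROBLEM SETTING

**Layered episodic MDP.** There are $S$ states in total, split into layers $\mathcal S_0,\dots,\mathcal S_H$, with a fixed initial state $s_0\in\mathcal S_0$. The action set $\mathcal A$ has size $A$. For $h<H$, a *pair* of layer $h$ is $x\in\mathcal X_h=\mathcal S_h\times\mathcal A$, and an *edge* is $z=(x,s')$ with $s'\in\mathcal S_{h+1}$. Let $E(x)$ be the set of edges leaving $x$. For a function $f$ on edges, write $f(F)=\sum_{z\in F}f(z)$.

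**Adversarial losses and bandit feedback.** Before episode $k$, an adversary who knows the past picks $\ell_k(x)\in[0,1]$ for all pairs. The learner follows a Markov policy $\pi_k$. It observes the pairs $x_{k,h}$ and edges $z_{k,h}$ that it traverses, and the losses $\ell_k(x_{k,h})$. We write $\mathbb E_k$ for expectation given the past and $\ell_k$.

**Occupancies.** A *subkernel* is a nonnegative function $R$ on edges with $R(E(x))\le1$. The missing mass ends the episode. Let $q^{\pi,R}(x)$ be the probability of visiting $x$ under $\pi$ and $R$.

**Linear mixture transitions.** On layer $h$ the true kernel is $P(z)=\langle\varphi(z),\theta_h\rangle$. The features $\varphi(z)\in\mathbb R^d$ are known, $\|\varphi(z)\|_2\le1$, and $\|\theta_h\|_2\le B$ for a known $B\ge1$. Edges with $\varphi(z)=0$ are deleted.

**Value and regret.** With $q_k=q^{\pi_k,P}$,
$$L^\star=\min_\pi\sum_{k=1}^K\langle q^{\pi,P},\ell_k\rangle,\qquad \mathrm{Reg}(K)=\sum_{k=1}^K\langle q_k,\ell_k\rangle-L^\star .$$
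This is the setting of Cheng et al. [2026].

## 4 ALGORITHM

Fix $\delta\in(0,1)$ and set
$$\iota=40+8\ln\frac{dSAKB}{\delta},\quad \nu=e^{-\iota},\quad \beta=\sqrt{20d\iota},\quad \epsilon=\frac1{H\beta},\quad \mathcal C=SA+dH^2 .$$
The algorithm is a sequence of *runs*. Each run has a tolerance $\rho\in[\frac1{4\iota K},\frac1{4\iota}]$ and uses
$$\lambda=\iota/\rho,\qquad w_\circ=16\,\mathcal C/(H\rho)\ \ge\ 2560H .$$
Episodes are numbered from 1 within a run. For $m=1,2,4,\dots$, *epoch $m$* consists of episodes $m,\dots,2m-1$.

> **Algorithm 1.** For $i=0,1,\dots$, until $K$ episodes have been played, start a fresh run with $\rho=2^{-i}/(4\iota)$, $w_1\equiv w_\circ$ and $y_1\equiv\nu$. In its episode $k$:
> 1. Form the intervals and the model $\widehat P_k$ by (1)–(3).
> 2. Compute $\pi_k$ by the sweeps (9), and put $\hat q_k=q^{\pi_k,\widehat P_k}$.
> 3. Play $\pi_k$. Compute $w_{k+1}$ and $y_{k+1}$ by (6)–(8).
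> 4. If an epoch ends, compute the fine intervals (5).
> 5. End the run if the total loss observed in it exceeds $\iota^2\mathcal C/\rho^2$.

### 4.1 ENTRYWISE CONFIDENCE SETS

Each layer has its own estimates and matrices, and we suppress the layer index.

**Coarse intervals.** Define
$$\Lambda_k=B^{-2}I+\sum_{j<k}M_j(x_{j,h}),\qquad M_j(x)=\sum_{z\in E(x)}\frac{\varphi(z)\varphi(z)^\top}{W_j(z)},\qquad \hat\theta_k=\Lambda_k^{-1}\sum_{j<k}\frac{\varphi(z_{j,h})}{W_j(z_{j,h})}. \tag{1}$$
The coarse interval of $z$ has center $\langle\varphi(z),\hat\theta_k\rangle$ and radius $r_k(z)=\beta\|\varphi(z)\|_{\Lambda_k^{-1}}$.

Let $[\underline P_k(z),\overline P_k(z)]$ be the intersection of $[0,1]$, the coarse intervals of episodes $1,\dots,k$, and the fine intervals of all completed epochs. Its length is $\Delta_k(z)$. The regression weights and the set of *known* edges are
$$W_k(z)=\max\{\overline P_k(z),r_k(z)\},\qquad \mathcal K_k=\{z:2r_k(z)\le\epsilon\underline P_k(z)\}. \tag{2}$$
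The sets $\mathcal K_k$ increase, and $\mathcal K_1=\emptyset$. If the intervals of some pair ever contain no probability vector, the learner plays arbitrarily from then on.

**The model.** At the start of epoch $m$, define for each pair $x$
$$F=\{z\in E(x)\cap\mathcal K_m:3\lambda\Delta_m(z)\le\underline P_m(z)\},\qquad F^c=E(x)\setminus F,\qquad \omega_m(x)=3\lambda\sum_{z\in F}\frac{\Delta_m(z)^2}{\underline P_m(z)}.$$
For $k$ in this epoch we define two functions $\widehat P_k$ and $\widetilde P_k$. On $F$, each has the form $\underline P_m+t\Delta_m$, with its own scalar $t\in[0,1]$ chosen so that
$$\widehat P_k(F)=\max\{\underline P_m(F),\,1-\overline P_m(F^c)-\omega_m(x)\},\qquad \widetilde P_k(F)=\min\{\overline P_m(F),\,1-\underline P_m(F^c)+\omega_m(x)\}. \tag{3}$$
On $F^c\cap\mathcal K_k$ they equal $\underline P_k$ and $\overline P_k$ respectively. Outside $\mathcal K_k$ both are zero.

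The learner plans in $\widehat P_k$. The *thinning factor* is $\alpha_k=\widehat P_k/\widetilde P_k$ on $\mathcal K_k$ and zero elsewhere. The *gap* is $g_k(x)=(\widetilde P_k-\widehat P_k)(E(x))$.

**Fine intervals.** Put
$$M_k^\circ(x)=\sum_{z\in E(x)\cap\mathcal K_k}\frac{\varphi(z)\varphi(z)^\top}{\overline P_k(z)},\qquad G_k=\frac{\Lambda_k}{K\beta^2}+\sum_{x\in\mathcal X_h}\hat q_k(x)M_k^\circ(x),\qquad \sigma_k(z)=\|\varphi(z)\|_{G_k^{-1}}, \tag{4}$$
$$\zeta_k=\mathbb 1\{z_{k,0},\dots,z_{k,h-1}\in\mathcal K_k\}\sum_{z\in E(x_{k,h})\cap\mathcal K_k}\frac{\varphi(z)}{\overline P_k(z)}\Big(\mathbb 1\{z=z_{k,h}\}-\langle\varphi(z),\hat\theta_k\rangle\Big).$$
Let $Y_k(z)=\varphi(z)^\top G_k^{-1}\zeta_k/\sigma_k(z)$, and let $\bar Y_k(z)$ be its clipping to $[-\sqrt m,\sqrt m]$. With sums over $k$ in epoch $m$, the fine interval of $z$ is
$$\frac{\sum_k\big(\langle\varphi(z),\hat\theta_k\rangle/\sigma_k(z)+\bar Y_k(z)\big)\ \pm\ 2\iota\sqrt m}{\sum_k1/\sigma_k(z)}. \tag{5}$$
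The matrix $G_k$ is fixed before episode $k$. Validity therefore needs only a scalar martingale for each edge, which is why $\beta$ does not multiply the radius.

### 4.2 BONUSES AND OMD UPDATE

For $x\in\mathcal X_h$, the loss estimate and the inverse learning rate are
$$\hat\ell_k(x)=\frac{\ell_k(x)\mathbb 1\{x_{k,h}=x\}\prod_{t<h}\alpha_k(z_{k,t})}{e^\rho\hat q_k(x)+\nu+2/w_k(x)},\qquad w_{k+1}(x)=w_k(x)+\rho\hat\ell_k(x). \tag{6}$$
Let $v_k(x)=\operatorname{tr}(G_k^{-1}M_k^\circ(x))$. In epoch $m$ the bonus is
$$b_k(x)=\min\Big\{1,\ \overline P_k(E(x)\setminus\mathcal K_k)+\frac{768\lambda\iota^2}{m}v_k(x)\Big\}. \tag{7}$$
The surrogate cost and the next target for online mirror descent (OMD) are, coordinate-wise,
$$c_k=\hat\ell_k+8H(g_k-128b_k),\qquad y_{k+1}=(\hat q_k+\nu)e^{-c_k/w_k}. \tag{8}$$

To compute $\pi_k$, put $\tau=H\max_xw_k(x)$, start from the uniform policy, and apply $\lceil3\iota\tau/w_\circ\rceil$ *sweeps* $\pi\mapsto\pi^+$. A sweep goes backward over the states reachable under $\widehat P_k$, with $V=0$ on $\mathcal S_H$:
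$$Q(x)=\frac{w_k(x)}\tau\ln\frac{q^{\pi,\widehat P_k}(x)}{y_k(x)}+\sum_{s'}\widehat P_k(x,s')V(s'),$$
$$V(s)=-\ln\sum_a\pi(a|s)e^{-Q(s,a)},\qquad \pi^+(a|s)=\pi(a|s)e^{V(s)-Q(s,a)}. \tag{9}$$

**Computational aspects.** If each layer has at most $n$ states, a sweep costs $\mathcal O(SnA)$ operations. The remaining work is $\mathcal O(SnAd^2+Hd^3)$ per episode, and no convex solver is called. By Lemma 5, episode $k$ uses $\mathcal O(\iota H(1+\rho^2Hk/\mathcal C))$ sweeps with high probability. This is $\widetilde{\mathcal O}(H+k)$ in general and $\widetilde{\mathcal O}(H)$ under the tuning of Corollary 1. The method of Cheng et al. [2026] uses a single sweep, with a small convex program at each pair.

## 5 MAIN RESULT

**Theorem 1 (High-probability small-loss bound).** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le\mathcal O\Big(\iota^3\sqrt{(SA+dH^2)L^\star}+\iota^6(SA+d^3H^4)\Big).$$

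**Corollary 1 (Fixed tuning).** *Play a single run for all $K$ episodes, with $\rho=\min\{\frac1{4\iota},\iota\sqrt{\mathcal C/(HK)}\}$. With probability at least $1-\delta$, it uses $\widetilde{\mathcal O}(H)$ sweeps per episode and has regret $\widetilde{\mathcal O}(\sqrt{HSAK}+\sqrt{dH^3K}+d^3H^4)$.*

**Theorem 2 (Lower bound).** *Let $H\ge4$, $S\ge2H+1$, $A\ge2$, $d\ge3$, $B\ge2$ and $HS^2A\le L\le HK$. For every learner there are an instance and a random oblivious loss sequence with $L^\star\le L$ such that*
$$\mathbb E\,\mathrm{Reg}(K)=\Omega\Big(\sqrt{(SA+H\min\{dH,SA\})L}\Big).$$

*Remark 1 (Comparison to prior work).* Apart from logarithms, Theorem 1 depends on $K$ only through $L^\star$. Even at $L^\star=HK$, its transition term is smaller than that of Cheng et al. [2026] by a factor $\sqrt{dS^3}$. It is smaller than those of Li et al. [2024] and Li and Tsuchiya [2026a] by $\sqrt{dS^3}/H$. The leading term also improves on the tabular rate $H\sqrt{SAK}$, by up to $\sqrt H$, when $dH\ll SA$. Since $\min\{HK,d^3H^4\}\le\sqrt{d^3H^5K}$, our bound implies that of Cheng et al. for every $K$, up to logarithms, whenever $dH^2\le S^3$.

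*Remark 2 (Lower bounds linear in $d$).* The term $\Omega(dH\sqrt K)$ of Zhao et al. [2023] cannot hold for all $d$ at fixed $S$ and $A$, because the tabular upper bounds do not involve $d$. The standard construction giving a factor $d$ has exponentially many actions in $d$ [Zhou et al., 2021], in which case our term $SA$ is exponentially large.

**Regret decomposition (analysis outline).** Consider one run of length $T$ and a comparator $\pi^\star$. Put $u=q^{\pi^\star,P}$ and $\hat u_k=q^{\pi^\star,\widehat P_k}$. With sums over $k\le T$,
$$\begin{aligned}\sum\langle q_k-u,\ell_k\rangle={}&\underbrace{\sum\langle\hat q_k-\hat u_k,c_k\rangle}_{\text{REG-TERM}}+\underbrace{\sum\big(\langle q_k,\ell_k\rangle-\langle\hat q_k,\hat\ell_k\rangle\big)}_{\text{BIAS-1}}\\&+\underbrace{\sum\big(\langle\hat u_k,\hat\ell_k\rangle-\langle u,\ell_k\rangle\big)}_{\text{BIAS-2}}+\underbrace{8H\sum\langle\hat u_k-\hat q_k,g_k-128b_k\rangle}_{\text{COUPLING}}.\end{aligned} \tag{10}$$
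Let $N_T$ be the loss observed in the run, and define
$$L_T=\sum\langle u,\ell_k\rangle,\quad \mathsf G=H\sum\langle\hat q_k,g_k\rangle,\quad \mathsf B=H\sum\langle\hat q_k,b_k\rangle,\quad \mathsf E=\iota^2\rho(N_T+L_T)+\iota^2\mathcal C/\rho .$$

**Step 1 (OMD and biases).** Lemmas 6–8 bound the first three terms together by $8\mathsf G+1026\mathsf B+\mathcal O(\mathsf E)$.

**Step 2 (cancelling the penalty).** Lemma 9 gives $\text{COUPLING}\le-8\mathsf G+1024\mathsf B$. The learner's cumulative gap $\mathsf G$ cancels and never has to be bounded. In Cheng et al. [2026], bounding a cumulative gap is what produces the factor $dS^{3/2}$.

**Step 3 (bonus value).** Lemma 10 gives $\mathsf B=\mathcal O(\iota^4dH^2/\rho+\iota^3d^3H^4)$. The restarts then balance $\rho L^\star$ against $\mathcal C/\rho$.

## 6 CONCLUSION

For $d\le SA/H$, the optimal leading small-loss term for adversarial linear mixture MDPs with bandit feedback is $\sqrt{(SA+dH^2)L^\star}$, up to logarithms. We do not claim that the additive term $d^3H^4$ is necessary. We also leave open the small-loss rate for $d>SA/H$, and whether one sweep per episode suffices.

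# Supplementary Material

## A PROOFS AND TECHNICAL DETAILS

Sections A.1–A.8 concern one run, conditionally on the history before it. A run has at most $1+\log_2K\le\iota$ epochs. The choice of $\iota$ gives
$$\nu\le\delta\big/\big(e^{20}\iota^2(dSAK)^4\big). \tag{11}$$

### A.1 AUXILIARY CONCENTRATION

**Lemma 1 (Freedman-type inequality).** *Let $X_k$ be bounded and adapted, and let $\mathbb E'$ denote expectation given the preceding $\sigma$-field. If $t>0$ and $tX_k\le1$, then with probability at least $1-\nu$, for all partial sums,*
$$\sum X_k\le\sum(\mathbb E'X_k+t\,\mathbb E'X_k^2)+\iota/t .$$
*If $X_k\in[0,c]$, each of the following holds in the same sense:*
$$\text{(a) }\sum\mathbb E'X_k\le2\sum X_k+4c\iota,\qquad\text{(b) }\sum X_k\le2\sum\mathbb E'X_k+c\iota .$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\sum(tX_k-t\mathbb E'X_k-t^2\mathbb E'X_k^2)$ is a supermartingale. Apply Ville's inequality. For (a) use $-X_k$ and $t=1/(2c)$. For (b) use $t=1/c$. □

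Call episode $k$ *valid* if, for all $j\le k$ and all layers, $\|\hat\theta_j-\theta_h\|_{\Lambda_j}\le\beta$ and $\underline P_j\le P\le\overline P_j$. Validity is determined before the episode. Within a run, we apply Lemma 1 with the variables set to zero in invalid episodes and after the run ends.

The *good event* is the event that all applications of Lemma 1 below succeed. There are at most $\iota$ runs (Section A.9) and at most $12\iota^2S^2AK$ applications in total. By (11), the good event has probability at least $1-\delta$.

We also use two elementary facts.

**(K)** If $R\le P$ entrywise, then $q^{\pi,R}\le q^{\pi,P}$ and
$$\|q^{\pi,P}-q^{\pi,R}\|_1\le H\sum_xq^{\pi,R}(x)\big(1-R(E(x))\big).$$
Indeed, the mass missing from a layer is the probability of having stopped earlier.

**(A)** If $a_k\ge0$ is nondecreasing on a finite interval and every suffix sum of $f_k$ is at most $c\ge0$, then $\sum a_kf_k\le c\max_ka_k$. This is summation by parts.

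### A.2 COMPARING THE MODEL WITH THE TRUE KERNEL

Let $P_k^\circ=P\mathbb 1_{\mathcal K_k}$, and write $q_k^\circ=q^{\pi_k,P_k^\circ}$ and $\check q_k=q^{\pi_k,\alpha_kP}$.

**Lemma 2 (Model comparison).** *In a valid episode $k$ of epoch $m$, the following hold for every policy $\pi$.*

1. *$\widehat P_k$ is a subkernel, nondecreasing within the epoch, and $0\le\alpha_k\le1$. Also $g_k(x)\le\min\{\epsilon,\,2\Delta_m(F^c)+2\omega_m(x)\}$.*
2. *$q^{\pi,\widehat P_k}$ and $q^{\pi,P_k^\circ}$ agree entrywise within a factor $1+2/\beta\le2$. In particular $q^{\pi,\widehat P_k}\le2q^{\pi,P}$.*
3. *Entrywise, $q^{\pi,\widehat P_k}\le e^\rho q^{\pi,P}+\nu$ and $q^{\pi,\alpha_kP}\le e^\rho q^{\pi,\widehat P_k}+\nu$.*

*Proof.* Since $P(F)=1-P(F^c)$, the masses in (3) satisfy
$$\underline P_m(F)\le\widehat P_k(F)\le P(F)\le\widetilde P_k(F)\le\overline P_m(F).$$
So the two scalars $t$ exist, $\widehat P_k\le\widetilde P_k$, and $\widehat P_k(E(x))\le1$. Monotonicity holds because $\underline P_k$ and $\mathcal K_k$ increase. The set $F$ contributes at most $\Delta_m(F^c)+2\omega_m$ to the gap, and $F^c$ contributes at most $\Delta_m(F^c)$.

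On a known edge, $P$, $\widehat P_k$ and $\widetilde P_k$ lie in one interval whose endpoints have ratio at most $1+\epsilon$. This gives $g_k\le\epsilon$. It also gives part 2, since $(1+\epsilon)^H\le e^{1/\beta}\le1+2/\beta$.

For part 3, let $(R,R')$ be $(\widehat P_k,P)$ or $(\alpha_kP,\widehat P_k)$, and let $f(y)=y^{1+\lambda}-y$. We claim that for each $x$,
$$\sum_{z\in E(x)\cap\mathcal K_k}R'(z)f(y_z)\le0,\qquad y_z=R(z)/R'(z). \tag{12}$$
In the two cases, $y=\widehat P_k/P$ and $y=P/\widetilde P_k$. On $F^c$ we have $y_z\le1$, so $f(y_z)\le0$. The same holds on $F$ if the relevant maximum or minimum in (3) is attained by its first argument.

Suppose it is attained by the second argument. On $F$ we have $|y-1|\le\Delta_m/\underline P_m\le1/(3\lambda)$. In that range $f''\le4\lambda^2$, so
$$f(y)\le\lambda(y-1)+2\lambda^2(y-1)^2.$$
In both cases $R'(y-1)^2\le\Delta_m^2/\underline P_m$, and these bounds sum over $F$ to $\omega_m/(3\lambda)$. It remains to bound the linear term.

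- In the first case, $\sum_FR'(y-1)=\widehat P_k(F)-P(F)\le-\omega_m$.
- In the second case, $\widehat P_k(y-1)\le P-\widetilde P_k+\Delta_m^2/\underline P_m$, so $\sum_FR'(y-1)\le-\omega_m+\omega_m/(3\lambda)$.

Hence $\sum_FR'f(y)\le\omega_m(-\lambda+\frac13+\frac23\lambda)\le0$, which proves (12).

By (12), $\sum_{z\in E(x)\cap\mathcal K_k}R(z)y_z^\lambda\le R(E(x))\le1$. Multiply these inequalities along the layers. Among trajectory prefixes ending in a given layer, the $\lambda$-th power of the likelihood ratio $\prod y_z$ then has integral at most 1 under $(\pi,R)$. Prefixes with ratio above $e^\rho$ have mass at most $e^{-\lambda\rho}=\nu$. The others contribute at most $e^\rho q^{\pi,R'}(x)$ to $q^{\pi,R}(x)$. □

### A.3 VALIDITY OF THE CONFIDENCE SETS

Since $W_k\ge r_k$, the operator norms satisfy $\|M_k(x)\|\le S\|\Lambda_k\|^{1/2}$. Thus $\|\Lambda_k\|^{1/2}$ grows by at most $S$ per episode, and
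$$\ln(\det\Lambda_{k+1}/\det\Lambda_1)\le2d\ln(1+BSK)\le d\iota. \tag{13}$$

**Lemma 3 (Confidence event).** *On the good event, every episode is valid.*

*Proof.* Episode 1 is valid. Assume that episodes $1,\dots,T'$ are valid, and fix a layer $h$.

*Coarse intervals.* Write $M_k=M_k(x_{k,h})$, and let $\mathbb E'$ condition on everything up to $x_{k,h}$. Put
$$\xi_k=\frac{\varphi(z_{k,h})}{W_k(z_{k,h})}-M_k\theta_h,\qquad \Xi_k=\Lambda_k(\hat\theta_k-\theta_h),\qquad Z_k=\|\Xi_k\|^2_{\Lambda_k^{-1}}.$$
Then $\Xi_{k+1}=\Xi_k+\xi_k$, $\mathbb E'\xi_k=0$ and $Z_1\le1$. From $W_k\ge P$ we get $\mathbb E'\xi_k\xi_k^\top\preceq M_k$. From $W_k\ge r_k$ we get $\|\xi_k\|_{\Lambda_k^{-1}}\le2/\beta$.

With $\psi_k=\Lambda_{k+1}^{-1}\Xi_k$, we have $Z_{k+1}-Z_k=X_k-\Gamma_k$, where
$$X_k=2\xi_k^\top\psi_k+\|\xi_k\|^2_{\Lambda_{k+1}^{-1}},\qquad \Gamma_k=\Xi_k^\top(\Lambda_k^{-1}-\Lambda_{k+1}^{-1})\Xi_k=\psi_k^\top(M_k+M_k\Lambda_k^{-1}M_k)\psi_k .$$
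Let $t_k=\operatorname{tr}(\Lambda_{k+1}^{-1}M_k)$. The sum of the $t_k$ is at most the left side of (13). Since $Z_k\le\beta^2$, we have $|X_k|\le5$, $\mathbb E'X_k\le t_k$ and $\mathbb E'X_k^2\le8\Gamma_k+2t_k$. Lemma 1 with $t=1/16$ gives
$$Z_{T'+1}+\tfrac12\sum_{k\le T'}\Gamma_k\le1+\tfrac98d\iota+16\iota\le\beta^2. \tag{14}$$
So the next ellipsoid and the next coarse intervals are correct.

*Prediction error.* Let $\vartheta_k=\theta_h-\hat\theta_k$ and $\chi_k(x)=\vartheta_k^\top M_k^\circ(x)\vartheta_k$. By (2), both $\chi_k(x)$ and $\operatorname{tr}(\Lambda_k^{-1}M_k^\circ(x))$ are at most $\sum_{E(x)\cap\mathcal K_k}r_k^2/\overline P_k\le1$. Also $M_k^\circ(x_{k,h})\preceq M_k$.

For $0\preceq U\preceq I$ we have $I-(I+U)^{-1}\succeq U/2$. Taking $U=\Lambda_k^{-1/2}M_k^\circ(x_{k,h})\Lambda_k^{-1/2}$ yields $\Gamma_k\ge\chi_k(x_{k,h})/2$. By (14) and Lemma 1(a),
$$\sum_{k\le T'}\mathbb E_k\chi_k(x_{k,h})\le8\beta^2+4\iota\le9\beta^2. \tag{15}$$

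*Fine intervals.* Suppose $T'=2m-1$ ends an epoch. Fix an edge $z$ of layer $h$ and put
$$\mathbf a_k=G_k^{-1}\varphi(z)/\sigma_k(z),\qquad \mu_k=\mathbf a_k^\top G_k\vartheta_k=\big(P(z)-\langle\varphi(z),\hat\theta_k\rangle\big)/\sigma_k(z).$$
Then $\|\mathbf a_k\|_{G_k}=1$ and $Y_k=\mathbf a_k^\top\zeta_k$. The interval (5) contains $P(z)$ exactly when $|\sum(\bar Y_k-\mu_k)|\le2\iota\sqrt m$, with the sum over the epoch.

We have $\mathbb E_k\zeta_k=\sum_{x\in\mathcal X_h}q_k^\circ(x)M_k^\circ(x)\vartheta_k$. By (4), Lemma 2(2) and Cauchy–Schwarz,
$$|\mathbb E_kY_k-\mu_k|\le\frac2\beta\sum_{x\in\mathcal X_h}\hat q_k(x)\|\mathbf a_k\|_{M_k^\circ(x)}\sqrt{\chi_k(x)}+\frac{|\mathbf a_k^\top\Lambda_k\vartheta_k|}{K\beta^2}\le\frac2\beta\sqrt{2\,\mathbb E_k\chi_k(x_{k,h})}+\frac1{\sqrt K}.$$
By (15), these errors sum over the epoch to at most $10\sqrt m$.

On known edges $|\langle\varphi,\hat\theta_k\rangle|\le(1+\epsilon/2)P$, so $\sum_{E(x)\cap\mathcal K_k}\langle\varphi,\hat\theta_k\rangle^2/\overline P_k\le2$. Split $\zeta_k$ into its two terms and apply Cauchy–Schwarz to the second. This gives
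$$\mathbb E_kY_k^2\le6\sum_{x\in\mathcal X_h}q_k^\circ(x)\|\mathbf a_k\|^2_{M_k^\circ(x)}\le12.$$
Since $|Y_k-\bar Y_k|\le Y_k^2/(4\sqrt m)$, clipping changes the sum of the conditional means by at most $3\sqrt m$. Lemma 1 for $\pm\bar Y_k$ with $t=1/\sqrt m$ gives $|\sum(\bar Y_k-\mathbb E_k\bar Y_k)|\le(12+\iota)\sqrt m$. The total error is at most $(25+\iota)\sqrt m\le2\iota\sqrt m$, so episode $T'+1$ is valid. □

From now on we work on the good event.

### A.4 CONVERGENCE OF THE LOCAL SWEEPS

Let $D_w(q\|y)=\sum_xw(x)\big(q\ln\frac qy-q+y\big)(x)$. Let $\Omega_k$ be the polytope of occupancies under $\widehat P_k$.

**Lemma 4 (Approximate projection).** *For all $q\in\Omega_k$, $\ D_{w_k}(q\|\hat q_k+\nu)\le D_{w_k}(q\|y_k)+2\nu\|w_k\|_1$.*

*Proof.* Drop the index $k$ and write $q^\pi=q^{\pi,\widehat P}$. Define
$$\Psi(\pi',\pi)=\sum_{s,a}q^{\pi'}(s,a)\ln\frac{\pi'(a|s)}{\pi(a|s)}.$$
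Let $D_1$ be the divergence with unit weights. The layer-$h$ part of $D_1(q^{\pi'}\|q^\pi)$ equals the layer-$h$ part of $\Psi$ plus the divergence between the state marginals. By the log-sum inequality, that last divergence is at most the layer-$(h-1)$ part of $D_1$. Hence $\Psi\le D_1\le H\Psi$, and
$$w_\circ\Psi(\pi',\pi)\le D_w(q^{\pi'}\|q^\pi)\le\tau\Psi(\pi',\pi). \tag{16}$$

Consider a sweep $\pi\mapsto\pi^+$. Sum $\ln(\pi^+/\pi)=V-Q$ against $q^{\pi'}$ and use flow conservation. This gives
$$\langle q^{\pi'},w\ln(q^\pi/y)\rangle=\tau\big(V(s_0)+\Psi(\pi',\pi^+)-\Psi(\pi',\pi)\big).$$
Therefore, for a constant $c$ independent of $\pi'$,
$$D_w(q^{\pi'}\|y)=c+D_w(q^{\pi'}\|q^\pi)-\tau\Psi(\pi',\pi)+\tau\Psi(\pi',\pi^+).$$
At $\pi'=\pi^+$ this is at most $c$, by (16). It is then also at most $c$ at a minimizer $\pi^\sharp$. Using (16) again,
$$\Psi(\pi^\sharp,\pi^+)\le(1-w_\circ/\tau)\Psi(\pi^\sharp,\pi).$$

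Initially $\Psi\le H\ln A$. So after all the sweeps, $q^\sharp=q^{\pi^\sharp}$ satisfies
$$\tfrac12\|q^\sharp-\hat q\|_\infty^2\le D_1(q^\sharp\|\hat q)\le\nu^3H^2\ln A\le\tfrac12\nu^2.$$
Thus $q^\sharp\le\hat q+\nu\le q^\sharp+2\nu$, which gives $D_w(q\|\hat q+\nu)\le D_w(q\|q^\sharp)+2\nu\|w\|_1$. Finally, the Pythagorean inequality for Bregman projections gives $D_w(q\|q^\sharp)\le D_w(q\|y)$. □

### A.5 BOUNDING BIAS-2

**Lemma 5 (Implicit exploration and growth of the weights).** *For all $x$ and $j\le T'\le T$,*
$$\sum_{k=j}^{T'}(\hat\ell_k-\ell_k)(x)\le2\iota w_{T'}(x),\qquad w_{T'+1}(x)\le2w_\circ+2\rho\sum_{k\le T'}\ell_k(x),\qquad \sum_{k\le T}\frac{\hat\ell_k(x)}{w_k(x)}\le\frac{2\iota}\rho .$$

*Proof.* Since $\hat\ell_k\le1/\nu$, we always have $w_k\le e^{2\iota}w_\circ$. Fix $x$, $j$ and a level $\bar w=2^iw_\circ$ with $0\le i\le3\iota$. Apply Lemma 1 to $X_k=\hat\ell_k(x)\mathbb 1\{k\ge j,\ w_k(x)\le\bar w\}$ with $t=1/\bar w$.

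When the indicator is 1, the denominator $\mathsf d$ in (6) is at least $\check q_k(x)+t$, by Lemma 2(3). Hence
$$\mathbb E_kX_k+t\,\mathbb E_kX_k^2\le\ell_k(x)\frac{\check q_k(x)}{\mathsf d}\Big(1+\frac t{\mathsf d}\Big)\le\ell_k(x).$$
Choosing the level in $[w_{T'}(x),2w_{T'}(x))$ proves the first claim.

The first claim and $2\rho\iota\le\frac12$ give $w_{T'+1}\le w_\circ+\rho\sum\ell_k+\frac12w_{T'+1}$, which is the second. For the third, $\rho\hat\ell_k/w_k\le1$ implies $\rho\hat\ell_k/w_k\le2\ln(w_{k+1}/w_k)$. Sum over $k$ and use $w_{T+1}/w_\circ\le2+2K\le e^\iota$. □

The second claim gives $w_{T+1}\le258\iota dSAK$. Together with (11), it yields
$$\langle u,w_{T+1}\rangle\le32\,\mathcal C/\rho+2\rho L_T,\qquad \nu K\|w_{T+1}\|_1\le1. \tag{17}$$

**Lemma 6.** $\text{BIAS-2}\le\mathcal O(\mathsf E)$.

*Proof.* Within each epoch, $\hat u_k$ is nondecreasing and at most $2u$. Fact (A) and Lemma 5 give $\sum\langle\hat u_k,\hat\ell_k-\ell_k\rangle\le4\iota^2\langle u,w_{T+1}\rangle$. Lemma 2(3) gives $\sum\langle\hat u_k-u,\ell_k\rangle\le2\rho L_T+\nu SAK$. Now use (17). □

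### A.6 BOUNDING REG-TERM

**Lemma 7.** $\text{REG-TERM}\le4\mathsf G+1024\mathsf B+\mathcal O(\mathsf E)$.

*Proof.* Since $\hat\ell_k\le w_k/2$ and $w_k\ge2560H$, we have $|c_k|\le w_k$. Put $\bar q_k=\hat q_k+\nu$. By (8) and $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$D_{w_k}(\hat u_k\|y_{k+1})-D_{w_k}(\hat u_k\|\bar q_k)\le\langle\hat u_k-\bar q_k,c_k\rangle+\langle\bar q_k,c_k^2/w_k\rangle .$$
Combining this with Lemma 4,
$$\langle\hat q_k-\hat u_k,c_k\rangle\le\Big\langle\hat u_kw_k,\ln\frac{y_{k+1}}{y_k}\Big\rangle+\langle w_k,y_k-y_{k+1}\rangle+\Big\langle\bar q_k,\frac{c_k^2}{w_k}\Big\rangle+3\nu\|w_k\|_1 .$$
We sum each term over $k$. The last sums to at most 3, by (17).

*First term.* Since $y_k\in[\nu/e,2e]$, every interval sum of $\ln(y_{k+1}/y_k)$ is at most $2\iota$. The product $\hat u_kw_k$ is nondecreasing within each epoch. By (A), the total is at most $4\iota^2\langle u,w_{T+1}\rangle=\mathcal O(\mathsf E)$.

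*Second term.* By (6), $\bar q_k(x)\hat\ell_k(x)$ is at most the loss observed at $x$ in episode $k$. Summation by parts bounds the total by
$$\langle w_1,y_1\rangle+\rho\sum\langle\hat\ell_k,y_{k+1}\rangle\le1+e\rho N_T.$$

*Third term.* Since $g_k,b_k\in[0,1]$ and $w_k\ge2560H$,
$$c_k^2/w_k\le2\hat\ell_k^2/w_k+4Hg_k+1024Hb_k.$$
Using $\bar q_k\hat\ell_k\le1$, Lemma 5 and (17), the total is at most $4\iota SA/\rho+4\mathsf G+1024\mathsf B+1$. □

### A.7 BOUNDING BIAS-1

**Lemma 8.** $\text{BIAS-1}\le4\mathsf G+2\mathsf B+\mathcal O(\mathsf E)$.

*Proof.* The mass that $\alpha_kP$ loses at $x$ is
$$P(E(x)\setminus\mathcal K_k)+\sum_{E(x)\cap\mathcal K_k}\frac P{\widetilde P_k}(\widetilde P_k-\widehat P_k)\le b_k(x)+2g_k(x).$$
Since $\check q_k\le q_k^\circ\le2\hat q_k$, fact (K) gives $\sum\langle q_k-\check q_k,\ell_k\rangle\le4\mathsf G+2\mathsf B$.

Let $X_k=\langle e^\rho\hat q_k+\nu+2/w_k,\hat\ell_k\rangle$, the sum of the numerators in (6). Then $X_k\in[0,H]$, $\sum X_k\le N_T$ and $\mathbb E_kX_k=\langle\check q_k,\ell_k\rangle$. Lemma 1 for $-X_k$ with $t=\rho/H$ gives $(1-\rho)\sum\mathbb E_kX_k\le\sum X_k+H\iota/\rho$. Therefore
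$$\sum\langle\check q_k,\ell_k\rangle\le\sum X_k+2\rho N_T+2H\iota/\rho.$$
Finally, $\nu\le1/w_k$ gives $X_k-\langle\hat q_k,\hat\ell_k\rangle\le\rho X_k+3\sum_x\hat\ell_k(x)/w_k(x)$. By Lemma 5, these differences sum to at most $\rho N_T+6\iota SA/\rho$. □

### A.8 BOUNDING THE COUPLING AND THE CUMULATIVE BONUS

**Lemma 9 (Earlier bonuses cover the penalty).** *We have $\sum\langle\hat u_k,g_k\rangle\le128\sum\langle\hat u_k,b_k\rangle$. Consequently $\text{COUPLING}\le-8\mathsf G+1024\mathsf B$.*

*Proof.* Put $b_k'=\min\{\epsilon,b_k\}$. Fix a pair $x$ and an epoch $m$ with $2m\le T$. Let $\bar b$ be the $\lceil m/2\rceil$-th smallest value of $b_k'(x)$ in this epoch. Then $\bar b\le\frac2m\sum_{k=m}^{2m-1}b_k'(x)$.

We claim that $g_k(x)\le4\bar b$ throughout epoch $2m$. If $\bar b=\epsilon$, this follows from Lemma 2(1). Otherwise, let $J$ be the set of episodes of epoch $m$ with $b_k(x)\le\bar b$, and let $j=\min J$. Then $|J|\ge m/2$, and the cap in (7) is inactive on $J$.

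The harmonic mean is at most the quadratic mean, so (5) gives
$$\Delta_{2m}(z)^2\le\frac{16\iota^2m}{\big(\sum_{k\in J}1/\sigma_k(z)\big)^2}\le\frac{128\iota^2}{m^2}\sum_{k\in J}\sigma_k(z)^2 .$$
Consider the contribution of each edge to $\Delta_{2m}(F^c)+\omega_{2m}(x)$, where $F$ now belongs to epoch $2m$. The definition of $F$ has two consequences.

- Every edge contributes at most $\Delta_{2m}(z)\le\overline P_j(z)$.
- Every edge of $\mathcal K_j$ contributes at most $3\lambda\Delta_{2m}(z)^2/\underline P_{2m}(z)$.

An edge of $\mathcal K_j$ is known at each $k\in J$, and it satisfies $\underline P_{2m}(z)\ge\overline P_k(z)/2$. Since $v_k(x)=\sum_{E(x)\cap\mathcal K_k}\sigma_k^2/\overline P_k$,
$$\Delta_{2m}(F^c)+\omega_{2m}(x)\le\overline P_j(E(x)\setminus\mathcal K_j)+\frac1m\sum_{k\in J}\frac{768\lambda\iota^2}mv_k(x)\le2\bar b .$$
Lemma 2(1) now proves the claim.

Sum over the epochs and use $g_1=0$. For every $x$ this gives $\sum_{k\le T}g_k(x)\le16\sum_{k\le T}b_k'(x)$. Hence
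$$\sum\langle\hat u_k,g_k\rangle\le2\sum\langle u,g_k\rangle\le32\sum\langle u,b_k'\rangle .$$
Let $u_k^\circ=q^{\pi^\star,P_k^\circ}$. The subkernel $P_k^\circ$ loses mass at most $b_k(x)$ at $x$. By (K) and Lemma 2(2),
$$\langle u,b_k'\rangle\le\langle u_k^\circ,b_k\rangle+\epsilon\|u-u_k^\circ\|_1\le(1+\epsilon H)\langle u_k^\circ,b_k\rangle\le4\langle\hat u_k,b_k\rangle .$$
The last two displays prove the lemma. □

**Lemma 10 (Cumulative bonus).** $\mathsf B=\mathcal O(\iota^4dH^2/\rho+\iota^3d^3H^4)$.

*Proof.* By (4), $\sum_{x\in\mathcal X_h}\hat q_k(x)v_k(x)\le d$. So the terms $v_k$ in (7) contribute at most $768\lambda\iota^2dH^2$ to $\mathsf B$ per epoch. This gives the first term.

On an edge outside $\mathcal K_k$, we have $\overline P_k\le\underline P_k+2r_k\le4r_k/\epsilon$. Hence $W_k\le4r_k/\epsilon$, and $\overline P_k\le W_k\le16r_k^2/(\epsilon^2W_k)$. It follows that
$$X_{k,h}:=\min\{1,\overline P_k(E(x_{k,h})\setminus\mathcal K_k)\}\le\frac{16\beta^2}{\epsilon^2}\min\{1,\operatorname{tr}(\Lambda_k^{-1}M_k(x_{k,h}))\}.$$
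For $U\succeq0$ we have $\min\{1,\operatorname{tr}U\}\le2\ln\det(I+U)$. So (13) gives $\sum_kX_{k,h}\le32H^2\beta^4d\iota=\mathcal O(\iota^3d^3H^2)$. Lemma 1(a) gives the same order for $\sum_k\mathbb E_kX_{k,h}$. Since $\hat q_k\le2q_k$, the unknown edges contribute at most $2H\sum_{k,h}\mathbb E_kX_{k,h}=\mathcal O(\iota^3d^3H^4)$. □

### A.9 PROOF OF THEOREM 1

None of the concentration events depends on the comparator, so we may take $\pi^\star$ optimal in hindsight over all $K$ episodes.

**Step 1: one run.** By (10) and Lemmas 6–10, the regret of a run against $\pi^\star$ is at most $2050\mathsf B+\mathcal O(\mathsf E)$. If this regret is positive, Lemma 1(a) gives $L_T\le\sum\langle q_k,\ell_k\rangle\le2N_T+4H\iota$. In either case,
$$\sum_{k\le T}\langle q_k-u,\ell_k\rangle\le\mathcal O\big(\iota^2\rho N_T+\iota^4\mathcal C/\rho+\iota^3d^3H^4\big). \tag{18}$$

**Step 2: sum over runs.** Let $\rho_i=2^{-i}/(4\iota)$, let $I$ index the last run, and let $N\le HK$ be the total observed loss. If $I\ge1$, then $\iota^2\mathcal C/\rho_{I-1}^2<N$, so
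$$1/\rho_I\le2\sqrt{N/\mathcal C}/\iota\le\sqrt K .$$
This holds on every sample path. It shows that there are at most $\iota$ runs and that each $\rho_i$ lies in the allowed range.

In run $i$ we have $N_T\le\iota^2\mathcal C/\rho_i^2+H$. Thus (18) is $\mathcal O(\iota^4\mathcal C/\rho_i+\iota^3d^3H^4)$. Summing the geometric series,
$$\mathrm{Reg}(K)\le\mathcal O\big(\iota^3\sqrt{\mathcal CN}+\iota^5\mathcal C+\iota^4d^3H^4\big).$$
Lemma 1(b), applied over all $K$ episodes, gives $N\le2L^\star+2\,\mathrm{Reg}(K)+H\iota$. Substituting and solving the quadratic inequality,
$$\mathrm{Reg}(K)\le\mathcal O\big(\iota^3\sqrt{\mathcal CL^\star}+\iota^6\mathcal C+\iota^4d^3H^4\big).$$
This proves Theorem 1. □

*Proof of Corollary 1.* Insert the stated $\rho$ and $N_T\le HK$ into (18). The regret is at most $\mathcal O(\iota^3\sqrt{\mathcal CHK}+\iota^5\mathcal C+\iota^3d^3H^4)$. It is also at most $HK$, and $\min\{\mathcal C,HK\}\le\sqrt{\mathcal CHK}$, so the middle term is absorbed up to logarithms. Lemma 5 gives $\max_xw_k(x)/w_\circ=\mathcal O(\iota^2)$, hence $\mathcal O(\iota^3H)$ sweeps per episode. □

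### A.10 PROOF OF THEOREM 2

We embed a tabular construction, in the spirit of Domingues et al. [2021], in the mixture model. Let $T=\lfloor L/H\rfloor\ge S^2A$ and set all losses after episode $T$ to zero. Then $L^\star\le L$ and $HT\ge L/2$.

**Instances.** Put $n=\lfloor(S-1)/H\rfloor-1\ge S/(3H)$ and $p=1/(4H)$. Each layer $1,\dots,H$ has $n'\le n$ *live* states and one *safe* state. Any remaining states are unreachable.

Under the base kernel $P_0$, the state $s_0$ leads to a uniform live state, and safe states lead to safe states. These states have zero loss. A live state leads to the safe state with probability $p$, and otherwise to a uniform live state.

Each nonterminal live state has a hidden action, drawn independently and uniformly from the first $A'\ge2$ actions. Let $\gamma=\frac14\sqrt{\mu n'A'/T}$, with the parameters chosen in one of two ways.

- *Hidden losses:* $\mu=\frac14$, $n'=n$ and $A'=A$. The kernel is $P_0$. Losses at live states are independent Bernoulli variables, with mean $\frac12-\gamma$ for the hidden action and $\frac12$ otherwise.
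- *Hidden transitions:* $\mu=p$, $A'=\min\{A,d-1\}$ and $n'=\min\{n,\lfloor(d-1)/A'\rfloor\}$. Live states have loss 1, and the hidden action leads to the safe state with probability $p+\gamma$. Here $n'A'\ge\frac13\min\{SA/H,d\}$.

In both families $\gamma\le\mu$ and $n'\gamma^2\le1$.

The first family is a mixture with a single nonzero coordinate. For the second, give each layer a base coordinate, and one coordinate $e_x$ for each live pair $x$ whose action is among the first $A'$. Set $e_x=0$ for the other pairs, and put
$$\varphi(x,s')=\tfrac1{\sqrt2}\big(P_0(x,s'),\,t(s')e_x\big),\qquad \theta_h=\sqrt2\Big(1,\ \gamma\sum_{x\in\mathcal X_h\text{ hidden}}e_x\Big),$$
where $t=1$ at the safe state, $t=-1/n'$ at live states, and $t=0$ elsewhere. Then $\|\varphi\|_2\le1$ and $\|\theta_h\|_2\le2$. The features do not depend on the hidden actions.

**Information bound.** Fix a live state $s$ and all the other hidden actions. Let $f_a=\frac1T\sum_{k\le T}\pi_k(a|s)$. Let $\mathbb P_a$ be the law of the observations when $a$ is hidden at $s$, and let $\mathbb P_0$ be the law when $s$ has no hidden action.

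Every policy visits $s$ with probability in $[\frac1{2n'},\frac1{n'}]$. Each play of $(s,a)$ adds at most $2\gamma^2/\mu$ to the relative entropy. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{2T\gamma^2}{n'\mu}\mathbb E_0f_a=\frac{A'}8\mathbb E_0f_a .$$
Pinsker's and Jensen's inequalities give $\frac1{A'}\sum_{a\le A'}\mathbb E_af_a\le\frac1{A'}+\frac14\le\frac34$.

**Regret.** Compare with the policy that plays the hidden actions, which is optimal for the mean losses. Consider a live state in a layer $h\le H/2$, and let $\Gamma$ be a lower bound on the optimal-$Q$ gap of every other action.

In the first family we may take $\Gamma=\gamma$. In the second, a live state of layer $h+1$ has optimal value at least $(H-h-1)/2\ge H/8$, so we may take $\Gamma=\gamma H/8$.

There are at least $n'H/3$ such states. Averaging over the hidden actions, the performance difference identity gives
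$$\mathbb E\,\mathrm{Reg}(K)\ge\frac{n'H}3\cdot\frac T{2n'}\cdot\frac\Gamma4=\frac{HT\Gamma}{24}.$$
For the first family this is $\Omega(H\sqrt{nAT})=\Omega(\sqrt{SAL})$. For the second it is $\Omega(\sqrt{H^3n'A'T})=\Omega(\sqrt{H\min\{dH,SA\}L})$. Some instance of the family with the larger bound attains its average, which proves the theorem. □
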